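# The oracle complexity of Tikhonov minimization in spaces of measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of Tikhonov functionals with Radon norm penalty and data in an infinite-dimensional Hilbert space is studied. The cost of an algorithm is the number $n$ of applications of the forward operator and its predual; other computations are not counted. For normalized problems on $[0,1]^d$, the optimal worst-case error in the functional value is determined up to constant factors. If the predual operator is only known to map boundedly into the continuous functions, this error is of order $n^{-1}$, so that no algorithm improves on the rate of the conditional gradient method. If it maps boundedly into a Hölder space of order $\beta>0$, the error is of order $n^{-3-2\beta/d}$. This rate is attained by a deterministic subspace method, and every method returning $\mathcal O(n)$ delta peaks misses it by a factor of order at least $n^2$. The lower bounds also hold for randomized algorithms.

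**Keywords:** Inverse problems, vector-valued Radon measures, Tikhonov functional, oracle complexity, conditional gradient method, level method.

**AMS Subject Classification:** 65J20, 46E27, 68Q25, 90C25.

## 1 Introduction

The subject of this paper is the cost of solving

$$\min_{\mu\in\mathcal M(\Omega,\mathbb R^m)} T_\alpha(\mu),\qquad T_\alpha(\mu)=\frac{\|K^*\mu-f\|^2}{2}+\alpha\|\mu\|_{\mathcal M},\tag{1}$$

where $K$ maps a Hilbert space $H$ linearly and continuously into $\mathcal C_0(\Omega,\mathbb R^m)$. Bredies and Pikkarainen [6] developed (1) as the continuous counterpart of $\ell^1$-regularization. They also gave an algorithm which inserts one delta peak per iteration and reduces the functional error at the rate $\mathcal O(n^{-1})$. As they observe, the space of measures lacks the smoothness and convexity on which convergence proofs in Banach spaces usually rest. Nesterov acceleration appears in their work only as an option for a finite-dimensional substep. This leaves open whether $n^{-1}$ is a limitation of the method or of the problem.

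We answer this question when cost is measured by applications of $K$ and $K^*$, each of which may require, for instance, the solution of a differential equation. Let $e_n$ be the smallest worst-case error attainable with $n$ applications. For normalized problems on $\Omega=[0,1]^d$ with $\dim H=\infty$, we prove

$$e_n\asymp\begin{cases}n^{-1}&\text{for operators bounded into }\mathcal C(\Omega,\mathbb R^m),\\ n^{-3-2\beta/d}&\text{for operators bounded into }\mathcal C^\beta(\Omega,\mathbb R^m),\ \beta>0.\end{cases}\tag{2}$$

Thus the rate in [6] is optimal in the generality considered there, while any positive Hölder exponent improves it by more than two orders. For operators into the Sobolev space $H^s$ with integer $s>d/2$, the optimal rate is $n^{-2-2s/d}$.

Several faster variants of the method in [6] are known. They converge linearly or terminate finitely under sparsity and non-degeneracy assumptions, with constants depending on the individual problem [5, 11, 12, 20]. Without such assumptions, accelerated gradient methods give $\mathcal O(n^{-2})$ on a fixed grid [2], and $\mathcal O(n^{-2}\log n)$ in the continuum for sufficiently regular kernels [7]. The familiar lower bound $n^{-1}$ for conditional gradient methods [15] relies on the sparsity of their iterates. The lower bounds in [1, 13] concern general convex objectives accessed through gradients. Neither type applies to an algorithm which may apply $K^*$ to any measure and inspect the whole function $Kv$.

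Our cost model goes back to the study of linear equations in Hilbert spaces [19]. The closest results concern finite matrix games between a simplex and a Euclidean ball. Karmarkar, O'Carroll and Sidford [16] solve these to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ matrix-vector products, up to logarithmic factors. This matches a lower bound of Kornowski and Shamir [17] for deterministic algorithms. For a consistent finite linear system on the simplex, squaring their residual gives the exponent $3$. The idea of charging progress to a weighted Frobenius norm of the unexplored part of the matrix is also present in [16]. The contributions here are the treatment of (1) with general data, the dependence on smoothness without logarithmic loss, lower bounds for randomized algorithms, and the failure of acceleration for merely continuous kernels. Sources of individual techniques are given where they are used.

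The paper is organized as follows. Section 2 fixes the problem classes and the model of computation. Section 3 presents the algorithm and proves the upper bounds in (2). The lower bounds for smooth and for continuous kernels are established in Sections 4 and 5, respectively. Section 6 summarizes the results.

## 2 The complexity of minimization in spaces of measures

We follow the notation of [6]. The set $\Omega$ is a separable locally compact metric space, and $\mathbb R^m$ carries a norm $|\cdot|$ with dual norm $|\cdot|_*$. Values of measures are measured in $|\cdot|$ and values of functions in $|\cdot|_*$. Throughout, $H=\ell^2$ and $0<\alpha\le 1/8$. Hilbert space norms and operator norms are denoted by $\|\cdot\|$, and $P_V$ is the orthogonal projection onto $V$. Problem (1) always has a solution [6, Proposition 1].

**Definition 1.** A *space of order* $\beta$ is one of the following spaces $X$ of $\mathbb R^m$-valued functions, with its usual norm:

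- for $\beta=0$, the space $\mathcal C_0(\Omega,\mathbb R^m)$;
- for $\beta>0$ and $\Omega=[0,1]^d$, the Hölder space $\mathcal C^\beta=\mathcal C^{k,\theta}$, where $k+\theta=\beta$, $k\in\mathbb N_0$ and $0<\theta\le1$;
- for $\beta>0$ and $\Omega=[0,1]^d$, the Sobolev space $H^s$, provided that $s=\beta+d/2$ is an integer.

A pair $(K,f)$ is *admissible* if $\|K\|_{H\to X}\le1$, $\|f\|\le1$, and (1) has a solution with $\|\mu^*\|_{\mathcal M}\le1$.

**Definition 2.** An *algorithm with $n$ queries* knows $X$, $\alpha$ and $f$. At most $n$ times, it either chooses a measure $\mu$ and receives $K^*\mu$ (a *forward query*), or chooses $v\in H$ and receives the function $Kv$ (an *adjoint query*). It then returns a measure $\hat\mu$. Its choices are measurable functions, defined everywhere, of the previous answers and of an independent random seed. We set

$$e_n(X)=\inf_{\text{algorithms}}\ \sup_{(K,f)\text{ admissible}}\ \mathbb E\big[T_\alpha(\hat\mu)-\min T_\alpha\big].$$

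The same terminology is used for a matrix $A$, with forward queries $u\mapsto Au$ and adjoint queries $v\mapsto A^{\mathrm T}v$. Unless stated otherwise, positive constants $c,C$ depend only on $\beta$, $d$, the type of $X$ and the normed space $\mathbb R^m$. In particular, they do not depend on $\alpha$.

## 3 An optimal minimization algorithm

We first treat a finite-dimensional problem, to which (1) will be reduced by a hierarchical expansion. Consider

$$F(z)=\frac{\|Bz-f\|^2}{2}+G(z),\qquad z\in\mathbb R^N.$$

Here $\|f\|\le1$, and $B:\mathbb R^N\to H$ has columns $b_i$ with $\|b_i\|\le1$ and is accessible only through queries. The known function $G:\mathbb R^N\to[0,\infty]$ is convex and lower semi-continuous, has bounded domain, and satisfies $G(0)=0$. We assume that positive numbers $\sigma(k)$ are given such that

$$\sum_{i>k}|z_i|\Big(1+\log\frac ik\Big)\le\sigma(k)\qquad\text{for all }z\in\operatorname{dom}G,\ k\ge1.\tag{3}$$

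The algorithm maintains a finite-dimensional subspace $V\ni f$ of $H$ on which $B^*$ is known. *Adding* a vector $Bz$ to $V$ costs at most two queries. No query is needed to evaluate $\|P_Vb_i\|$ or the lower model

$$F_V(z)=\frac{\|P_VBz-f\|^2}{2}+G(z).$$

Note that $F_H=F$ and

$$F_W(z)=F_V(z)+\tfrac12\|(P_W-P_V)Bz\|^2\qquad\text{for }V\subset W.\tag{4}$$

The algorithm also maintains a point $\hat z$ for which $F(\hat z)$ is known. The *gap* $\delta=F(\hat z)-\min F_V$ is an upper bound for its error.

Fix $k\ge1$ and write $\sigma=\sigma(k)$. For $i>k$, let $p_i=k/i^2$, so that $p_i<1/k$ and $\sum_{i>k}p_i\le1$. Define even convex functions $\varphi_i\in\mathcal C^{1,1}(\mathbb R)$ by $\varphi_i(0)=\varphi_i'(0)=0$ and

$$\varphi_i''(x)=\begin{cases}(|x|+p_i)^{-1}&\text{if }|x|<1/k,\\0&\text{if }|x|>1/k.\end{cases}$$

For a set $S$ of indices, put

$$R_{V,S}(z)=\sum_{i>k}\big(\varphi_i(x_i)+\pi_i|x_i|\big),\qquad x=\frac z\sigma,\qquad \pi_i=\|P_Vb_i\|^2+\mathbf 1_S(i).$$

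One phase of the method is as follows.

**Algorithm 1.** Let $V$, $\hat z$ and $k$ be given.

1. Set $\tau=\min F_V+\delta/2$, $S=\emptyset$ and $j=0$. Then add all $b_i$ with $i\le k$ to $V$.
2. If $\{F_V\le\tau\}$ is empty, stop. Otherwise let $z$ minimize $R_{V,S}$ over this compact convex set.
3. If $|z_i|>\sigma/k$ for some $i>k$ with $i\notin S$, add one such $i$ to $S$, add $b_i$ to $V$, and return to Step 2.
4. Otherwise store $z^j=z$ and $g^j=(I-P_V)Bz$, and then add $Bz$ to $V$. If $j\le k$, increase $j$ by one and return to Step 2.
5. Form the convex combination $\bar z=\sum_{j=1}^k\theta_jz^j$ with $\theta_j$ proportional to $\|g^j\|^{-2}$. If one of $g^1,\dots,g^k$ vanishes, put all weight on its index. Replace $\hat z$ by $\bar z$ if this decreases $F$.

*Remark 1.* Steps 1 and 2 follow the pattern of level methods [3, 18], with the subspace model $F_V$ in place of a cutting plane model. The weights in Step 5 are those which relate Galerkin and minimal residual iterates in Krylov methods [9]. The term $\|P_Vb_i\|^2|x_i|$ resembles the second-order corrections used in online learning [14]. It penalizes columns which have already been explored, and will allow us to apply Bessel's inequality with weights that change from step to step.

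We begin with three estimates for the Bregman distances

$$D_i(y,x)=\varphi_i(y)-\varphi_i(x)-\varphi_i'(x)(y-x)=\int_x^y(y-s)\varphi_i''(s)\,\mathrm ds.$$

**Lemma 1.** *For $x,y\in\mathbb R$ and $i>k$,*

$$(x-y)^2\le2\big(\max\{|x|,|y|\}+p_i\big)D_i(y,x)\qquad\text{if }|x|,|y|\le1/k,\tag{5}$$

$$|x|\le p_i+2|y|+16D_i(y,x)\qquad\text{if }|x|\le1/k,\tag{6}$$

$$|y|+D_i(y,x)\ge\frac1{16k}\qquad\text{if }|x|>1/k.\tag{7}$$

*Proof.* Estimate (5) follows by bounding $\varphi_i''$ from below between $x$ and $y$. For the others, assume $x\ge0$ and put $a=\min\{x,1/k\}$. If $a>p_i$ and $|y|<a/2$, then

$$D_i(y,x)\ge\int_{a/2}^a\frac{s-a/2}{2a}\,\mathrm ds=\frac a{16}.$$

Hence $a>p_i$ implies $a\le\max\{2|y|,16D_i(y,x)\}$. This gives (6) and, since $p_i<1/k$, also (7). □

The following proposition is the core of the analysis. It bounds the sum of the residual norms, and not merely the sum of their squares.

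**Proposition 1.** *Algorithm 1 uses at most $138k$ queries. If it reaches Step 5, then $g^1,\dots,g^k$ are mutually orthogonal and*

$$\sum_{j=1}^k\|g^j\|\le40\sigma.$$

*Proof.* We have $|\varphi_i'|\le\log(1+i^2/k^2)\le2(1+\log(i/k))$ and $0\le\pi_i\le2$. By (3), all minimal values in Step 2 lie in $[0,4]$.

Consider two executions of Step 2 with scaled minimizers $x,x'$, weights $\pi,\pi'$ and minimal values $r,r'$, where the primes mark the later one. By (4), the later minimizer is feasible for the earlier problem. The optimality condition for that problem gives

$$\sum_{i>k}\big(\varphi_i'(x_i)(x_i'-x_i)+\pi_i|x_i'|-\pi_i|x_i|\big)\ge0,$$

and therefore

$$r'-r\ge\sum_{i>k}\big(D_i(x_i',x_i)+(\pi_i'-\pi_i)|x_i'|\big).\tag{8}$$

Every term on the right is non-negative.

If Step 3 adds $i$ to $S$, then $\pi_i$ increases by at least one. By (7) and (8), the next minimal value, if there is one, is larger by at least $1/(16k)$. Thus Step 3 adds at most $64k+1$ vectors. Steps 1 and 4 add at most $2k+2$ vectors, which proves the bound on the number of queries.

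Suppose that Step 5 is reached. Let $V_j,S_j,x^j,\pi^j,r_j$ be the quantities in the execution of Step 2 which produces $z^j$, for $0\le j\le k+1$. Put $\Delta_j=r_j-r_{j-1}$, so that $\Delta_j\ge0$ and $\sum_j\Delta_j\le4$. Since $g^j\in V_{j+1}\cap V_j^\perp$, the residuals are orthogonal. Set $c_{ij}=\langle b_i,g^j\rangle/\|g^j\|$, or $c_{ij}=0$ if $g^j=0$. Then

$$\sum_{j=1}^kc_{ij}^2\le1,\qquad \pi_i^{j+1}-\pi_i^j\ge c_{ij}^2.\tag{9}$$

Fix $1\le j\le k$ and let $I_j=\{i>k:i\notin S_j\}$. The columns with indices outside $I_j$ belong to $V_j$, and so does $Bz^{j-1}$. Consequently,

$$\|g^j\|=\sigma\sum_{i\in I_j}(x_i^j-x_i^{j-1})c_{ij}.$$

For $i\in I_j$, both $|x_i^j|$ and $|x_i^{j-1}|$ are at most $1/k$, because both iterates reached Step 4. The Cauchy–Schwarz inequality, (5) and (8) yield

$$\|g^j\|\le\sigma\sqrt{2\Delta_js_j},\qquad s_j=\sum_{i\in I_j}\big(\max\{|x_i^j|,|x_i^{j-1}|\}+p_i\big)c_{ij}^2.$$

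We now apply (6) twice. Taking $(x,y)=(x_i^{j-1},x_i^j)$ and using (8), we obtain

$$s_j\le2\sum_{i>k}p_ic_{ij}^2+2\sum_{i\in I_j}|x_i^j|c_{ij}^2+16\Delta_j.$$

Taking $(x,y)=(x_i^j,x_i^{j+1})$ and using (8) and (9), we obtain

$$\sum_{i\in I_j}|x_i^j|c_{ij}^2\le\sum_{i>k}p_ic_{ij}^2+16\Delta_{j+1}.$$

Hence $s_j\le4\sum_{i>k}p_ic_{ij}^2+16\Delta_j+32\Delta_{j+1}$. Summation and (9) give $\sum_js_j\le196$. Finally,

$$\sum_{j=1}^k\|g^j\|\le\sigma\Big(2\sum_j\Delta_j\sum_js_j\Big)^{1/2}\le\sigma\sqrt{8\cdot196}\le40\sigma.\qquad\square$$

**Proposition 2.** *If Algorithm 1 starts with gap $\delta$, it ends with gap at most*

$$\frac34\delta+2400\,\frac{\sigma(k)^2}{k^3}.$$

*Proof.* If the algorithm stops in Step 2, then $\min F_V>\tau$ and the new gap is at most $\delta/2$. Otherwise let $\bar g=\sum_j\theta_jg^j$. Either $\bar g=0$, or orthogonality, Jensen's inequality and Proposition 1 give

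$$\|\bar g\|^2=\Big(\sum_{j=1}^k\|g^j\|^{-2}\Big)^{-1}\le\frac1{k^3}\Big(\sum_{j=1}^k\|g^j\|\Big)^2\le\frac{1600\sigma^2}{k^3}.$$

Let $U$ be the subspace with which the phase started. Put $y^j=(P_{V_j}-P_U)Bz^j$ and $\bar y=\sum_j\theta_jy^j$. By (4), we have $F_U(z^j)+\frac12\|y^j\|^2\le\tau$. Convexity gives $F_U(\bar z)+\frac12\|\bar y\|^2\le\tau$, and in particular $\|\bar y\|^2\le\delta$. Thus

$$F(\bar z)=F_U(\bar z)+\tfrac12\|\bar y+\bar g\|^2\le\tau+\sqrt\delta\,\|\bar g\|+\tfrac12\|\bar g\|^2\le\min F_U+\tfrac34\delta+\tfrac32\|\bar g\|^2.$$

The minimum of the model has not decreased, so the assertion follows. □

**Proposition 3.** *Suppose that $\sigma$ in (3) is non-increasing, $\sigma(1)\ge1$, and $\sigma(k)\le L\sigma(2k)$ for all $k$. Then $n$ queries suffice to find $\hat z$ with*

$$F(\hat z)-\min F\le C_L\,\sigma(n)^2n^{-3},$$

*where $C_L$ depends only on $L$.*

*Proof.* Start from $V=\operatorname{span}\{f\}$ and $\hat z=0$. This costs one query and gives $\delta\le1/2$. Choose $q$ with $(3/4)^q\le1/(16L^2)$, and run Algorithm 1 exactly $q$ times with $k=2^t$ for each $t=0,1,\dots$.

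Let $\delta_t$ be the gap after stage $t$, and put $a_t=\sigma(2^t)^28^{-t}$. Proposition 2 gives

$$\delta_t\le\frac{\delta_{t-1}}{16L^2}+9600a_t.$$

Since $a_0\ge1$ and $a_{t-1}\le8L^2a_t$, induction shows $\delta_t\le19200a_t$. At most $276q2^t$ queries have been used at this point. Take the largest $t$ with $276q2^t\le n$ and apply the doubling condition on $\sigma$. If $n<276q$, the point $\hat z=0$ suffices. □

It remains to bring (1) into this form.

**Theorem 1.** *The following bounds hold for all $n\ge1$ and are attained by deterministic algorithms.*

*(i) If $X$ has order $\beta>0$, then $e_n(X)\le Cn^{-3-2\beta/d}$.*

*(ii) If $\Omega$ consists of $N$ points and $m=1$, then $e_n(\mathcal C_0)\le C(1+\log_+(N/n))^2n^{-3}$, where $\log_+=\max\{\log,0\}$.*

*(iii) For every $\Omega$, we have $e_n(\mathcal C_0)\le Cn^{-1}$.*

*Proof.* (i) Fix an integer $r\ge\beta+d/2$. Let $\mathcal I_\ell$ be the interpolation operator onto continuous piecewise tensor polynomials of degree $r$ on the dyadic cubes of side $2^{-\ell}$. Its nodes are $\Omega_\ell=\Omega\cap(r2^\ell)^{-1}\mathbb Z^d$, and its nodal basis satisfies $\sum_{x\in\Omega_\ell}|\psi_{\ell,x}|\le C$ pointwise. With $\mathcal I_{-1}=0$, we have

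$$\|w-\mathcal I_{\ell-1}w\|_\infty\le C2^{-\ell\beta}\|w\|_X.\tag{10}$$

This follows from Taylor's formula in the Hölder case and from the Bramble–Hilbert lemma in the Sobolev case [8, Section 3.1]. Since the interpolation spaces are nested,

$$\mathcal I_Jw=\sum_{\ell=0}^J\sum_{x\in\Omega_\ell}(w-\mathcal I_{\ell-1}w)(x)\,\psi_{\ell,x}.\tag{11}$$

Enumerate the triples $i=(\ell,x,a)$ with $\ell\le J$, $x\in\Omega_\ell$ and $1\le a\le m$ by increasing $\ell$. The functional $\nu_i:w\mapsto(w-\mathcal I_{\ell-1}w)_a(x)$ is a known finite sum of delta peaks. By (10), $\|K^*\nu_i\|\le C_12^{-\ell\beta}$ for a suitable $C_1$. Define

$$b_i=C_1^{-1}2^{\ell\beta}K^*\nu_i,\qquad z_i(\mu)=C_12^{-\ell\beta}\int_\Omega\psi_{\ell,x}\,\mathrm d\mu_a.$$

Then $\|b_i\|\le1$, and a query to $B$ or $B^*$ costs one query to $K^*$ or $K$.

On the measures supported in $\Omega_J$, the linear map $\mu\mapsto z(\mu)$ is injective, and (11) gives $Bz(\mu)=K^*\mu$. Set $G(z(\mu))=\alpha\|\mu\|_{\mathcal M}$ for those among them with $\|\mu\|_{\mathcal M}\le1$, and $G=\infty$ elsewhere. Then $F(z(\mu))=T_\alpha(\mu)$ on the domain of $G$.

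The indices of level $\ell$ are at most $C2^{\ell d}$. On the domain of $G$, the corresponding coefficients have $\ell^1$-norm at most $C2^{-\ell\beta}$. The left-hand side of (3) is therefore bounded by

$$\sum_{\ell:\,C2^{\ell d}>k}C2^{-\ell\beta}\Big(1+\log\frac{C2^{\ell d}}k\Big)\le C_2k^{-\beta/d},$$

with $C_2\ge1$ independent of $J$. By Proposition 3, $F$ can be minimized to accuracy $Cn^{-3-2\beta/d}$.

Finally, $X$ embeds into $\mathcal C^\gamma$ for $\gamma=\min\{\beta,1\}/2$. Moving the mass of $\mu^*$ to nearest points of $\Omega_J$ does not increase its norm and changes $K^*\mu^*$ by at most $C2^{-J\gamma}$. As $\|K^*\mu^*-f\|\le\|f\|\le1$, it follows that $\min F\le\min T_\alpha+C2^{-J\gamma}$. A suitable $J=\mathcal O(\log(n+1))$ completes the proof.

(ii) Take $B=K^*$, and let $G(z)=\alpha\|z\|_1$ for $\|z\|_1\le1$ and $G=\infty$ otherwise. Proposition 3 applies with $\sigma(k)=1+\log_+(N/k)$ and $L=2$.

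(iii) This is the conditional gradient estimate [6, 15], which we recall in a form independent of $\alpha$. Starting from $\mu^0=0$, let $\nu^j$ minimize $\langle\nu,K(K^*\mu^j-f)\rangle+\alpha\|\nu\|_{\mathcal M}$ over the unit ball. Set $\mu^{j+1}=\mu^j+s_j(\nu^j-\mu^j)$ with $s_j=2/(j+2)$. Each step costs two queries, and the errors satisfy $r_{j+1}\le(1-s_j)r_j+2s_j^2$. Hence $r_j\le8/(j+2)$. □

*Remark 2.* For fixed $\beta,d,m$, the auxiliary problems in (i) are convex and have polynomially many variables in $n$. They do not involve the operator, but they are much larger than the subproblems in [6]. Theorem 1 makes no claim of optimal arithmetic cost.

*Example 1.* Let $K$ be a normalized solution operator of the Dirichlet problem for the Poisson equation on the cube, with $d\le3$. It maps $L^2$ into $H^2$. For admissible data, $n$ solutions of the differential equation thus give the error $\mathcal O(n^{-4})$ for $d=2$ and $\mathcal O(n^{-10/3})$ for $d=3$. No assumption on the structure of the minimizer is needed.

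## 4 Lower bounds for smooth kernels

All lower bounds will be derived from statements about matrices. The following lemma transfers them to (1).

**Lemma 2.** *Let $X$ have order $\beta\ge0$, and let $\Omega$ contain at least $2N+1$ points. There are a number $\rho\in[cN^{-\beta/d},1/2]$, with $\rho=1/2$ if $\beta=0$, and a linear map $u:\mathcal M(\Omega,\mathbb R^m)\to\mathbb R^N$ with $\|u(\mu)\|_1\le2\|\mu\|_{\mathcal M}$, for which the following holds.*

*Let $A\in\mathbb R^{D\times N}$ satisfy $\|A\|\le1$. If $\beta=0$, it suffices that its columns have norm at most one. Let $y\in\mathbb R^D$ and $u^*\in\mathbb R^N$ satisfy $\|y\|\le1$, $\|u^*\|_1\le1$ and $\|Au^*-y\|^2\le\alpha$. Then there is an admissible pair $(K,f)$ such that, for all $\mu$,*

$$T_\alpha(\mu)-\min T_\alpha\ge\frac{\rho^2}8\big(\|Au(\mu)-y\|^2-\|Au^*-y\|^2\big).\tag{12}$$

*The datum $f$ depends on $y$ but not on $A$ or $u^*$. Each query can be simulated by one query of the same type to $A$. If $\mu$ consists of $n$ peaks, then $u(\mu)$ has at most $n$ non-zero entries.*

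*Proof.* Choose distinct points $x_0,x_1^\pm,\dots,x_N^\pm$ and functions $\psi_i\in\mathcal C_0(\Omega)$ with disjoint supports such that $|\psi_i|\le1$, $\psi_i(x_i^\pm)=\pm1$ and $\psi_i(x_0)=0$. Let $\chi\in\mathcal C_0(\Omega)$ satisfy $0\le\chi\le1$ and equal one at all these points. Pick $\zeta,\zeta^*\in\mathbb R^m$ with $|\zeta|=|\zeta^*|_*=\zeta\cdot\zeta^*=1$.

For $\beta>0$, take $\chi=1$, and let the $\psi_i$ be copies of a fixed smooth bump function, scaled to disjoint cubes of side $\lceil N^{1/d}\rceil^{-1}$. Scaling gives $\|\zeta^*\sum_it_i\psi_i\|_X\le CN^{\beta/d}\|t\|$ for $t\in\mathbb R^N$.

Regard $\mathbb R\oplus\mathbb R^D$ as a subspace of $H$. Let $K$ vanish on its orthogonal complement, and set

$$K(v_0,v)=\zeta^*\Big(\frac{v_0}2\chi+\rho\sum_i(A^{\mathrm T}v)_i\psi_i\Big),\qquad f=\Big(\frac14+2\alpha,\ \frac\rho2y\Big).$$

Then $\|f\|\le1$, and $\|K\|_{H\to X}\le1$ for some $\rho$ as stated. With $u_i(\mu)=2\langle\mu,\zeta^*\psi_i\rangle$ and $s=\langle\mu,\zeta^*\chi\rangle\le\|\mu\|_{\mathcal M}$, we compute

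$$T_\alpha(\mu)-2\alpha^2-\frac\alpha2=\frac{(s-1/2)^2}8+\alpha(\|\mu\|_{\mathcal M}-s)+\frac{\rho^2}8\|Au(\mu)-y\|^2.\tag{13}$$

Place the weight $\zeta|u_i^*|/2$ at $x_i^+$ or $x_i^-$, according to the sign of $u_i^*$, and the weight $\zeta(1-\|u^*\|_1)/2$ at $x_0$. For this measure, $u(\mu)=u^*$ and the first two terms on the right of (13) vanish. This proves (12).

For a minimizer, the right-hand side of (13) is thus at most $\alpha/32$. Hence $s\le3/4$ and $\|\mu^*\|_{\mathcal M}\le s+1/32<1$, so the pair is admissible. The remaining assertions follow from the construction. □

We will use a standard property of a matrix $A$ with independent standard Gaussian entries; see [4, 21] for its use in query lower bounds. Suppose that adaptively chosen forward and adjoint queries span the spaces $U$ and $V$. Conditionally on the answers, the block $P_{V^\perp}AP_{U^\perp}$ is again standard Gaussian. This follows by induction, since each query reveals linear functionals of the remaining block which are determined by the past.

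The next proof rests on the observation that a square Gaussian system is solvable, while a system with one more equation is not, and that few queries cannot tell the two apart.

**Proposition 4.** *Let $N=26(n+1)$, let $A\in\mathbb R^{N\times N}$ be standard Gaussian, and let $b\in\mathbb R^N$ be a fixed unit vector. The output $\hat u$ of any algorithm with $n$ queries satisfies*

$$\mathbb P\Big(\|A\hat u-b\|\ge\frac1{10\sqrt N}\Big)\ge\frac45.$$

*Proof.* We may fix the random seed and assume that the queries of each type are orthonormal. With one more query, we may also assume that $\hat u$ lies in the span of the forward queries. Then $\|A\hat u-b\|$ is a function of the answers.

At any time, let $U$ and $V$ be the spans of the previous forward and adjoint queries. Let $S\subset\mathbb R^N$ be the span of $b$, $V$ and the previous forward answers. Before each query, $r=\dim S^\perp\ge25(n+1)$.

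We construct a second oracle from a standard Gaussian matrix $A'\in\mathbb R^{(N+1)\times N}$ and a fixed unit vector $b'\in\mathbb R^{N+1}$. It maintains a linear isometry $J:S\to\mathbb R^{N+1}$ with $Jb=b'$.

- For an adjoint query $v$, it extends $J$ isometrically to $S+\mathbb Rv$ and answers $A'^{\mathrm T}Jv$.
- For a forward query $u$, it writes $A'u=Jy+w$ with $y\in S$ and $w\perp JS$. It draws an independent uniform unit vector $\theta\in S^\perp$, answers $y+\|w\|\theta$, and sets $J\theta=w/\|w\|$.

In particular, $J$ maps the answer to a forward query $u$ to $A'u$.

We compare the conditional laws of the next answer for the two oracles. For an adjoint query, the component in $U$ is the same function of the previous answers, because $J$ is isometric. The component in $U^\perp$ is standard Gaussian in both cases.

For a forward query, the component in $V$ is again the same function of the previous answers. In both cases the component in $S\cap V^\perp$ is standard Gaussian, and the component in $S^\perp$ is independent of it and rotationally invariant. The only difference is the squared length of this last component. Its law is $\chi_r^2$ for the first oracle and $\chi_{r+1}^2$ for the second.

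The relative entropy between these laws is a Bregman distance of $\log\Gamma$ between $r/2$ and $(r+1)/2$. As $(\log\Gamma)''(t)\le t^{-1}+t^{-2}$, it is at most $1/(2r)$. By the chain rule, the relative entropy between the two sequences of answers is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

For the second oracle, the residual computed from the answers equals

$$\|A'\hat u-b'\|\ge\operatorname{dist}(b',\operatorname{range}A').$$

This distance is distributed as the modulus of one coordinate of a uniform unit vector in $\mathbb R^{N+1}$. The density of such a coordinate is at most $\sqrt{N/(2\pi)}$. The distance is therefore below $1/(10\sqrt N)$ with probability at most $1/10$, and the claim follows. □

**Theorem 2.** *Let $n\ge1$. If $X$ has order $\beta>0$, then*

$$e_n(X)\ge cn^{-3-2\beta/d}.$$

*If $\Omega$ has at least $105n$ points, then $e_n(\mathcal C_0)\ge cn^{-3}$.*

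*Proof.* Let $N,A,b$ be as in Proposition 4. The variable $\|A^{-1}b\|^{-1}$ is distributed as the distance of one row of $A$ from the span of the others, that is, as the modulus of a standard Gaussian. Hence $\mathbb P(\|A^{-1}b\|>10)\le0.08$. Moreover, $\mathbb P(\|A\|>3\sqrt N)\le e^{-N/2}\le0.01$ by [10, Theorem II.13]. Outside these events, Lemma 2 applies to

$$\tilde A=\frac A{3\sqrt N},\qquad y=\frac b{30N},\qquad u^*=\frac{A^{-1}b}{10\sqrt N},$$

and $\tilde Au^*=y$.

An algorithm for (1) induces an algorithm for $A$ with output $10\sqrt N\,u(\hat\mu)$. With probability at least $0.7$, the pair $(K,f)$ is therefore admissible and $\|\tilde Au(\hat\mu)-y\|\ge N^{-3/2}/300$. By (12), the error is then at least $c\rho^2N^{-3}$. Averaging over $A$ shows that some admissible pair has expected error at least a constant times $\rho^2N^{-3}$. Both assertions follow, since $2N+1\le105n$. □

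The optimal rate is not compatible with keeping the number of peaks proportional to the number of queries.

**Proposition 5.** *Let $X$ have order $\beta>0$. For every $n\ge1$ there is an admissible pair for which each measure $\mu$ consisting of at most $n$ peaks satisfies*

$$T_\alpha(\mu)-\min T_\alpha\ge cn^{-1-2\beta/d}.$$

*Proof.* Apply Lemma 2 with $N=2n$, $A=I$ and $y=u^*=(1/N,\dots,1/N)$. At least $n$ entries of $u(\mu)$ vanish, so $\|u(\mu)-y\|^2\ge1/(4n)$. □

*Remark 3.* Proposition 5 applies to every method which starts from zero and inserts a bounded number of peaks per query. It is unaffected by thresholding, moving or merging peaks, or by exact optimization of their coefficients.

## 5 Lower bounds for continuous kernels

We now show that the conditional gradient rate cannot be improved for $\beta=0$. The idea is to hide one nearly optimal peak inside nested groups of nearly identical columns, so that each forward query uncovers at most one group. Since the answers are exact, arbitrarily small contributions of the inner groups could reveal them. Gaussian perturbations will mask these contributions.

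Let $A=(a_x)_{x\in\Lambda}$ be a matrix with a distinguished column index $x^*$. We call $(A,x^*)$ a *$(k,\eta)$-system* if there are labels $\ell:\Lambda\to\{0,\dots,k\}$ with $\ell^{-1}(0)=\{x^*\}$ and

$$\big|\langle a_x,a_{x'}\rangle-\mathbf 1_{\{\ell(x)=\ell(x')\ne0\}}\big|\le\eta\qquad\text{for all }x,x'\in\Lambda.$$

**Proposition 6.** *For all integers $n,q\ge0$ and all $\eta\in\,]0,1[$, there is a random $(n+1,\eta)$-system $(A,x^*)$ of fixed size with the following property. The output $\hat u$ of every algorithm with at most $n$ forward and $q$ adjoint queries satisfies*

$$\mathbb P\big(|\hat u_{x^*}|>\eta\|\hat u\|_1\big)\le\eta.$$

*Proof.* We use induction on $n$. For $n=0$, let $A'$ be the $1\times1$ zero matrix and $x'$ its column index. For $n\ge1$, let $(A',x')$ be the system for the parameters $(n-1,2q,\eta/4)$. Its columns $a'_y\in\mathbb R^{D'}$, $y\in\Lambda'$, satisfy $\|a_y'\|^2\le2$.

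*Construction.* Let $Q$ be a large integer, $D=\lceil Q^{1/4}\rceil$, $\varepsilon^2=\eta/4$ and $\Lambda=\{1,\dots,Q\}\times\Lambda'$. Draw a uniform block index $b\in\{1,\dots,Q\}$ and standard Gaussian arrays $W\in\mathbb R^{D\times D'}$, $w\in\mathbb R^D$ and $E\in\mathbb R^{D\times\Lambda}$. These are independent of each other and of $(A',x')$. Put $x^*=(b,x')$ and

$$a_x=D^{-1/2}\begin{cases}Wa'_y+\varepsilon E_x&\text{if }x=(b,y),\\ w+\varepsilon E_x&\text{if }x\text{ lies outside block }b.\end{cases}$$

The indices in block $b$ keep their labels, and all others receive the label $n+1$.

Given $(A',x',b)$, each $\langle a_x,a_{\tilde x}\rangle$ is an average of $D$ independent products of two Gaussian variables with variances at most $3$. Its mean differs from the required value by at most $\eta/2$. Bernstein's inequality and a union bound show that $(A,x^*)$ fails to be an $(n+1,\eta)$-system with probability at most $2|\Lambda|^2e^{-c\eta^2D}=o(1)$. Here and below, $o(1)$ refers to $Q\to\infty$ and is uniform over all algorithms.

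Fix an algorithm and its seed. By inserting queries, we may assume that it starts with exactly $q$ orthonormal adjoint queries $v_1,\dots,v_q$ and then chooses a vector $u$. For $n=0$, this is its output. For $n\ge1$, it is a non-zero forward query, followed by at most $n-1$ forward and $q$ adjoint queries. Write $u_b$ for the restriction of $u$ to block $b$.

*The initial adjoint queries do not locate the block.* The triples $(W^{\mathrm T}v_j,\langle w,v_j\rangle,E^{\mathrm T}v_j)$ are independent standard Gaussian vectors, independent of $(A',x',b)$. Compare the actual answers with reference answers in which every entry has the form $D^{-1/2}(\langle w,v_j\rangle+\varepsilon\langle E_x,v_j\rangle)$. The reference answers are independent of $b$.

Given $A'$, $b$ and the first two parts of the triples, the two laws are shifts of the same Gaussian law. After multiplication by $\sqrt D$, they differ in $q|\Lambda'|$ entries, by shifts whose second moments are at most $3$. The relative entropy between the two joint laws of $b$ and the answers is thus at most

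$$\kappa=\frac{3q|\Lambda'|}{2\varepsilon^2},$$

which does not depend on $Q$.

Let $\mathcal E=\{\|u_b\|>Q^{-1/4}\|u\|\}$. For any $u$, at most $Q^{1/2}$ blocks satisfy this inequality. Hence $\mathcal E$ has reference probability at most $Q^{-1/2}$. The data processing inequality for relative entropy gives

$$\mathbb P(\mathcal E)\le\frac{\kappa+\log2}{\log Q^{1/2}}=o(1).\tag{14}$$

For $n=0$, this shows that $|\hat u_{x^*}|\le Q^{-1/4}\|\hat u\|_1$ with probability $1-o(1)$.

*The first forward query can be removed.* Let $n\ge1$. Let $P$ be the projection onto $\{v_1,\dots,v_q\}^\perp$, and let $u^\circ$ be $u$ with block $b$ replaced by zero. Outside $\mathcal E$, we have $\|u^\circ\|\ge\|u\|/2$ for large $Q$. Define $\tilde A=A$ on $\mathcal E$, and otherwise

$$\tilde A=A-D^{-1/2}\,\frac{(PWA'u_b)(u^\circ)^{\mathrm T}}{\|u^\circ\|^2}.$$

Condition on $A',x',b,W,w$ and $E^{\mathrm T}v_1,\dots,E^{\mathrm T}v_q$. Then $P$ and $u$ are fixed, and $PE$ is standard Gaussian on the matrices with columns in the range of $P$. Passing from $A$ to $\tilde A$ shifts $PE$ within this space by a matrix of Frobenius norm at most

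$$2\varepsilon^{-1}\|W\|_F\sqrt{2|\Lambda'|}\;Q^{-1/4}.$$

Its expectation is $\mathcal O(Q^{-1/8})$, since $\mathbb E\|W\|_F\le\sqrt{DD'}$. The total variation distance between a standard Gaussian and its shift is at most the norm of the shift. Thus the laws of $(A,x^*)$ and $(\tilde A,x^*)$ have distance $o(1)$.

We simulate the run on $\tilde A$ by an algorithm for $A'$ which draws $b,W,w,E$ itself. A query to $A$ costs one query of the same type to $A'$. Since $Pv_j=0$, the first $q$ answers are the same for $\tilde A$ and $A$. If $\mathcal E$ occurs, the simulator returns zero. Otherwise,

$$\sqrt D\,\tilde Au=\sum_{j=1}^q\langle A'^{\mathrm T}W^{\mathrm T}v_j,u_b\rangle v_j+\Big(\sum_xu_x^\circ\Big)w+\varepsilon Eu.$$

The vectors $A'^{\mathrm T}W^{\mathrm T}v_j$ are already known, so this answer requires no forward query to $A'$.

For a later forward query $u'$, put $t=\langle u^\circ,u'\rangle/\|u^\circ\|^2$. Then $\tilde Au'=t\tilde Au+A(u'-tu)$, which costs one forward query to $A'$. For a later adjoint query $v$, the vector $\tilde A^{\mathrm T}(I-P)v$ is known, and $\tilde A^{\mathrm T}Pv$ requires only the query $A'^{\mathrm T}W^{\mathrm T}Pv$. At the end, the simulator returns the restriction $\hat u_b$.

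The simulator uses at most $n-1$ forward and $2q$ adjoint queries. We combine the induction hypothesis, $\|\hat u_b\|_1\le\|\hat u\|_1$, (14) and the total variation estimate. For the run on $A$, this gives

$$\mathbb P\big(|\hat u_{x^*}|>\eta\|\hat u\|_1\big)\le\eta/4+o(1).$$

In both cases $n=0$ and $n\ge1$, we finally condition on the event that $(A,x^*)$ is an $(n+1,\eta)$-system. This changes probabilities by $o(1)$, so the assertion holds for large $Q$. □

**Theorem 3.** *Let $\Omega$ be infinite, let $X=\mathcal C_0(\Omega,\mathbb R^m)$, and let $n,q\ge0$ be integers. For every randomized algorithm with at most $n$ applications of $K^*$ and $q$ applications of $K$, there is an admissible pair such that*

$$\mathbb E\big[T_\alpha(\hat\mu)-\min T_\alpha\big]\ge\frac1{256(n+2)}.$$

*In particular, $e_n(\mathcal C_0)\asymp n^{-1}$.*

*Proof.* Put $R=2/\alpha$, and take $(A,x^*)$ from Proposition 6 with a small $\eta<1/R$. Apply Lemma 2 to the matrix $\bar A$ with columns $\frac12(1,a_x)$, to $y=\frac12(1,0)$, and to the unit vector $u^*$ at $x^*$. This is possible because $\|\bar Au^*-y\|^2\le\eta/4\le\alpha$. The algorithm induces one for $A$ with output $\hat u=u(\hat\mu)$.

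Consider the event $|\hat u_{x^*}|\le\eta\|\hat u\|_1$, which has probability at least $1-\eta$. If $\|\hat u\|_1>R$, then $T_\alpha(\hat\mu)\ge\alpha R/2=1$. Since $\min T_\alpha\le1/2$, the error is at least $1/2$.

If $\|\hat u\|_1\le R$, set $t=\sum_x\hat u_x$. Then

$$\|A\hat u\|^2\ge\sum_{j=1}^{n+1}\Big(\sum_{\ell(x)=j}\hat u_x\Big)^2-\eta R^2\ge\frac{(t-\hat u_{x^*})^2}{n+1}-\eta R^2.$$

A further application of the Cauchy–Schwarz inequality gives

$$4\|\bar A\hat u-y\|^2=(1-t)^2+\|A\hat u\|^2\ge\frac{(1-\eta R)^2}{n+2}-\eta R^2.$$

By (12) with $\rho=1/2$, the error on this event is in either case at least

$$\frac1{128}\Big(\frac{(1-\eta R)^2}{n+2}-\eta R^2-\eta\Big).$$

Choosing $\eta$ small and averaging over $A$ proves the lower bound. The matching upper bound is Theorem 1(iii). □

*Remark 4.* As usual in complexity theory, the difficult instances depend on the query budget. Those in Theorem 2 need only $\mathcal O(n)$ data dimensions. Those in Theorem 3 are far larger, and Theorem 1(ii) shows that their number of columns must grow at least exponentially in $n$. The lower bounds concern classes of operators. They do not exclude faster methods for a particular, explicitly known kernel.

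## 6 Summary and conclusions

For normalized problems on a cube with infinite-dimensional data, the worst-case number of operator applications needed for Tikhonov minimization over Radon measures has been determined up to constants. If only a bound on $K:H\to\mathcal C_0$ is available, the rate $n^{-1}$ of Bredies and Pikkarainen is optimal, even among randomized methods. A Hölder bound of any order $\beta>0$ changes the optimal rate to $n^{-3-2\beta/d}$. This rate requires neither sparsity nor non-degeneracy of the minimizer, and it cannot be attained with $\mathcal O(n)$ peaks.

Two questions remain open. For a finite set of $N\gg n$ points, the bounds $n^{-3}$ and $n^{-3}\log^2(N/n)$ leave the exact dependence on $N$ undetermined. It is also not known whether the optimal query rate can be reached with auxiliary computations as cheap as those of a gradient method.
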